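\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PROP}{\mathsf{PROP}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{PROP1 and fPO Orientations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents with additive valuations over indivisible goods and chores, where each item must go to one of the agents for whom it is relevant.
Sun, Wang, and Li showed that such an allocation can be made both proportional up to one item (PROP1) and fractionally Pareto optimal (fPO) in polynomial time.
We give a short proof of their theorem.
It rounds an optimal vertex of one linear program with one bipartite matching, which exists because a nonzero determinant has a nonzero term.
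No cyclic trades, tree traversals, or welfare weights are needed.
\end{abstract}

\section{Introduction}

Fairness and efficiency are the two basic demands on a division of resources or tasks.
When items are indivisible, it may be impossible to give every agent her proportional share.
A standard substitute is proportionality up to one item (PROP1), which lets an agent add or discard a single item before comparing her bundle with her share \citep{CFS17,ACIW19}.
A strong form of efficiency is fractional Pareto optimality (fPO), which rules out Pareto improvements even if they split items.

Often an item can go only to certain agents, as when a job requires a qualification.
Allocations that respect such restrictions are called \emph{orientations}, after the case in which agents are the vertices of a graph and items are its edges \citep{CFKS23}.
\citet{SWL26} defined proportional shares for this model.
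Their central positive result (Theorem~3.3 there) is that, for additive valuations of arbitrary signs, a PROP1 and fPO orientation can be found in polynomial time.
This theorem is our subject; we do not revisit their other results.

Their proof follows the one of \citet{AMS20} for unrestricted allocations, and has three parts.
First, agents trade fractions of items around cycles until the graph recording who holds what is a forest.
Second, the forest is traversed and its items are rounded.
Third, the result is shown to be fPO through the characterization of Pareto optima by welfare weights.
The simplest version of this argument that we know is due to \citet{JS23}.
It is written for unrestricted allocations, but carries over to orientations.
It starts from a linear program and shortens the traversal, while retaining all three parts.

\subsection{Our Contribution}

We prove the theorem of \citet{SWL26} in full, that is, for arbitrary relevance and additive valuations of arbitrary signs.
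We start from the same linear program as \citet{JS23} and replace the three parts as follows.
\begin{itemize}
    \item \emph{No acyclicity.}
    We neither construct a forest nor prove that we have one.
    We use only the linear independence of the columns in the support of a vertex.
    Cyclic trades disappear, along with their products of value ratios, their sign cases, and the preprocessing of zero-valued items.
    \item \emph{No traversal.}
    One matching appoints a \emph{chooser} for each item, who either keeps the item or passes it on.
    Items are then rounded independently of each other, so there is no order to follow and no invariant to maintain.
    \item \emph{No welfare weights.}
    A Pareto improvement on the rounded orientation, scaled down, would improve the optimum of the linear program.
    Thus fPO needs neither duality nor a characterization theorem.
\end{itemize}
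The proof relies on two outside results, both only for the running time: linear programming and bipartite matching are solvable in polynomial time.

\subsection{Other Related Work}

PROP1 and fPO allocations were obtained by rounding market equilibria by \citet{BK19} for goods and by \citet{BS19} for chores.
\citet{AMS20} handled mixed items, using the cycle elimination of \citet{SS22} and the welfare weights of \citet{V76}.
For goods allocated to groups, \citet{GY25} gave an iterative rounding algorithm that yields PROP1 and fPO when the groups are singletons.
It also avoids forests, but it solves a sequence of linear programs and uses welfare weights.
For orientations of multigraphs, \citet{LSW26} showed that the stronger notion PROPm is always achievable, though not always together with Pareto optimality.

Each of our ingredients has a precedent.
The linear program and the use of its vertices appear in Section~4 of \citet{AMS20}.
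The rule of keeping a good and passing on a chore is the one they apply during their traversal.
Lemma~\ref{lem:chooser} is a matching form of the observation of \citet{LST90} that a vertex of their scheduling program is supported on a graph with at most one cycle per component; \citet{BD05} used this observation for goods.
Reading a matching off a determinant is classical \citep[see][]{E67}.
Our efficiency argument is an instance of a standard fact in multi-objective linear programming: a face with a Pareto optimal point in its relative interior is entirely Pareto optimal \citep[see][]{YZ75}.
Our contribution is the way these are combined, and in particular the observation that the matching alone suffices to round goods and chores together.

\section{Preliminaries}

\subsection{The Orientation Model}

An instance has a set $N$ of $n$ agents and a set $E$ of $m$ indivisible items.
Agent $i$ may receive only items from her set $E_i\subseteq E$ of \emph{relevant} items.
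We write $N_e=\{i\in N: e\in E_i\}$ and $n_e=|N_e|$, and require $n_e\ge 1$ for every item $e$.
Valuations are additive, so $v_i(B)=\sum_{e\in B}v_i(e)$ for $B\subseteq E_i$.
Each $v_i(e)$ may be positive, negative, or zero, and agents may disagree on the sign of an item.
Statements about running time refer to rational values encoded in binary; existence holds for all real values.

A \emph{fractional orientation} $x$ consists of numbers $x_{i,e}\ge 0$, one for each $i\in N$ and $e\in E_i$, with $\sum_{i\in N_e}x_{i,e}=1$ for every item $e$.
It gives agent $i$ the value $v_i(x_i)=\sum_{e\in E_i}v_i(e)\,x_{i,e}$.
An \emph{orientation} $\pi$ is a fractional orientation with all entries in $\{0,1\}$.
In this case we identify $\pi_i$ with the bundle $\{e\in E_i:\pi_{i,e}=1\}$.

\subsection{Solution Concepts}

Following \citet{SWL26}, the proportional share of agent $i$ is her value when every item $e$ is split equally within $N_e$:
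\[
\PROP_i=\sum_{e\in E_i}\frac{v_i(e)}{n_e}.
\]

\begin{definition}[PROP1]
An orientation $\pi$ is PROP1 if each agent $i$ has value at least $\PROP_i$ for one of the following bundles: $\pi_i$ itself, $\pi_i\cup\{e\}$ for some $e\in E_i\setminus\pi_i$, or $\pi_i\setminus\{e\}$ for some $e\in\pi_i$.
\end{definition}

\begin{definition}[fPO]
A fractional orientation $y$ Pareto dominates an orientation $\pi$ if $v_i(y_i)\ge v_i(\pi_i)$ for all $i\in N$, with strict inequality for some $i$.
If there is no such $y$, then $\pi$ is fPO.
\end{definition}

A \emph{vertex} of a polytope is a point of the polytope that is not the midpoint of two other points of it.
A linear program with a nonempty bounded feasible region has an optimal vertex, and for rational data one can be found in polynomial time \citep{GLS88}.
A maximum matching in a bipartite graph can also be found in polynomial time \citep{HK73}.

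\section{PROP1 and fPO Orientations}

\begin{theorem}[\citealp{SWL26}]\label{thm:main}
For arbitrary relevant sets and additive valuations of arbitrary signs, an orientation that is both PROP1 and fPO exists and can be found in polynomial time.
\end{theorem}

Consider the linear program
\begin{equation}\label{eq:lp}\tag{LP}
\begin{aligned}
\text{maximize}\quad & \textstyle\sum_{i\in N}v_i(x_i)\\
\text{subject to}\quad & v_i(x_i)\ge \PROP_i && \text{for all } i\in N,\\
& \textstyle\sum_{i\in N_e}x_{i,e}=1 && \text{for all } e\in E,\\
& x_{i,e}\ge 0 && \text{for all } i\in N,\ e\in E_i.
\end{aligned}
\end{equation}
Its feasible region is bounded and contains the equal split $x_{i,e}=1/n_e$.
Fix an optimal vertex $x$, and say that agent $i$ \emph{holds} item $e$ if $x_{i,e}>0$.
We will let one holder of each item decide where it goes.
An agent loses nothing on the items that she decides, so we want her to decide almost all the items she holds.

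\begin{lemma}\label{lem:chooser}
Given $x$, one can in polynomial time select a holder of each item, called its \emph{chooser}, so that every agent is the chooser of all but at most one of the items she holds.
\end{lemma}

\begin{proof}
Let $S=\{(i,e):x_{i,e}>0\}$.
Form a matrix $A$ with a row for each agent, a row for each item, and a column for each pair in $S$.
Column $(i,e)$ has entry $v_i(e)$ in row $i$, entry $1$ in row $e$, and zeros elsewhere.
The columns are linearly independent.
Indeed, suppose that $Ad=0$ with $d\ne 0$, and extend $d$ by zeros outside $S$.
Moving along $d$ changes no agent's value and no item's total.
So $x+\delta d$ and $x-\delta d$ are both feasible for small $\delta>0$, which is impossible at a vertex.

Hence $A$ has a nonsingular $|S|\times|S|$ submatrix.
A nonzero term in the permutation expansion of its determinant matches the columns to distinct rows through nonzero entries.
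In other words, each $(i,e)\in S$ can be matched to either $i$ or $e$, with no agent or item used twice.
Compute any such matching with a bipartite matching algorithm.

If $(i,e)$ is matched to $e$, make $i$ the chooser of $e$.
For an unmatched item, take any holder.
If $i$ holds $e$ but is not its chooser, then $(i,e)$ is matched to $i$, and this happens for at most one $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $x$ and the choosers, and apply the following rule to every item $e$.
\begin{quote}
The chooser $i$ of $e$ keeps it if $v_i(e)\ge 0$ or if she is its only holder.
Otherwise, she gives it to any other holder.
\end{quote}
This takes polynomial time and yields an orientation $\pi$ in which every item goes to one of its holders.

We first show that $\pi$ is PROP1.
Fix an agent $i$ and consider, for $e\in E_i$, the inequality
\begin{equation}\label{eq:noloss}
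v_i(e)\,\pi_{i,e}\ \ge\ v_i(e)\,x_{i,e}.
\end{equation}
The rule guarantees it when $i$ is the chooser of $e$, and both sides are zero when $i$ does not hold $e$.
By Lemma~\ref{lem:chooser}, it therefore fails for at most one item.
If it never fails, then $v_i(\pi_i)\ge v_i(x_i)\ge\PROP_i$.
If it fails for $f\in E_i$, then summing \eqref{eq:noloss} over all $e\ne f$ gives
\[
v_i(\pi_i\setminus\{f\})+v_i(f)\,x_{i,f}\ \ge\ v_i(x_i)\ \ge\ \PROP_i.
\]
As $0\le x_{i,f}\le 1$, the left-hand side lies between $v_i(\pi_i\setminus\{f\})$ and $v_i(\pi_i\cup\{f\})$.
One of these two values is thus at least $\PROP_i$, as PROP1 requires.

We next show that $\pi$ is fPO.
Suppose that a fractional orientation $y$ Pareto dominates $\pi$.
Let $\epsilon$ be the smallest positive entry of $x$, and set
\[
z=x+\epsilon\,(y-\pi).
\]
Since $\pi$ gives items only to holders, we have $\epsilon\pi\le x$, and hence $z\ge 0$.
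The entries of $z$ for each item sum to $1+\epsilon(1-1)=1$.
Finally, for every agent $i$,
\[
v_i(z_i)=v_i(x_i)+\epsilon\bigl(v_i(y_i)-v_i(\pi_i)\bigr)\ \ge\ v_i(x_i),
\]
and the inequality is strict for some agent.
So $z$ is feasible for \eqref{eq:lp} and has a larger objective value than $x$, a contradiction.
\end{proof}

We close the section with two remarks, neither of which is needed for the theorem.

\paragraph{Other Shares}
The formula for $\PROP_i$ was used only to show that \eqref{eq:lp} is feasible.
The proof therefore applies to any given shares that some fractional orientation meets simultaneously.
When $E_i=E$ for all $i$, these include the weighted shares of \citet{AMS20} and the egalitarian values of \citet{JS23}.

\paragraph{Strongly Polynomial Time}
\citet{DKNOV24} proved that a linear program $\min\{c^\top w: Mw=b,\ w\ge 0\}$ can be solved in strongly polynomial time if each column of $M$ has at most two nonzero entries.
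With a slack variable for each agent, \eqref{eq:lp} has this form.
To obtain a vertex, go through the columns once, deleting a column whenever the program remains feasible with the same optimal value.
An optimal solution of the final program has inclusion-minimal support among all optimal solutions, and so it is a vertex.
The remaining steps inspect only signs, so with this solver the whole algorithm is strongly polynomial.

\section{Conclusion}

We gave a short proof that, for additive valuations over goods and chores, a PROP1 and fPO orientation can be computed in polynomial time.
The two properties of the fractional solution play separate roles: being a vertex gives PROP1, and being optimal gives fPO.
The linear program is the only step that computes with the values.
It would be interesting to find an equally short proof in which this step is also combinatorial.

\end{document}
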